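# Three loci mix, four need not: Gibbs sampling and EM for haplotype inference from large Hardy–Weinberg samples

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the Gibbs sampler with a Dirichlet prior, and the EM algorithm, for inferring haplotype frequencies from $m$ unphased genotypes. The population is in Hardy–Weinberg equilibrium, the frequencies and the prior are fixed, and $m$ is large. For at most three biallelic loci and every population, we show that with high probability the sampler mixes in $O(\ln m)$ steps and EM converges to the maximum likelihood estimate from every positive start. The same holds for any number of loci if the population carries at most four haplotypes. For each number of loci from four on, there is an open set of populations for which the mixing time is exponential in $m$. With sufficiently many loci, there is an open set of populations on which both algorithms fail from the customary start at linkage equilibrium. A start computed from the homozygous individuals gives a fast approximate sampler for every population.

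## 1 Introduction

Genotyping reveals the two alleles of an individual at each locus, but not which alleles share a chromosome. This missing information is called the phase. Haplotype frequencies must therefore be inferred, and two classical methods do so. The EM algorithm [4, 7] alternates between the expected phases and the frequencies. The Gibbs sampler of Niu et al. [12] alternates between random phases and frequencies drawn from a Dirichlet distribution.

Motivated by this sampler, Matsui, Motoki and Kamatani [11] gave a rapidly mixing chain for the Dirichlet step, in discretized form. The question behind their work is how often that step must be repeated. The likelihood is not log-concave, and both methods can stop at a wrong mode. Restarts, prior annealing and partition–ligation are used as remedies [4, 12].

Two loci are well understood. The likelihood equation is a cubic [7], it can have several admissible roots [15], and conditions for multimodality are known [9]. For more loci, the evidence we know of comes from simulations such as [5]. Finesso and Spreij [6] study convergence to stationary points for the related autoconvolution problem on the integers. We know of no result that decides, beyond two loci, whether wrong modes disappear when the model is correct and the sample is large.

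In this paper we determine the numbers of loci for which they always disappear: one, two and three. They also disappear for any number of loci when the population has at most four haplotypes, although the algorithms search over all possible haplotypes. The main step is an inequality showing that, in these cases, the limiting likelihood increases along every segment directed toward the truth. With four or more loci, wrong modes can persist. With sufficiently many loci, one of them can attract the usual starting point.

Several ideas are borrowed. Analyzing EM through its infinite-sample version follows [1]. For Gaussian mixtures, there is a similar contrast between two balanced components [17] and three or more [8]. Rosenthal [13] obtained logarithmic mixing of data augmentation by comparison with a deterministic map, and Woodard and Rosenthal [16] derived slow mixing from a multimodal limiting likelihood. Our examples start from the classical fact that the even and odd vertices of a cube have the same pairwise sums (compare [14]). Beginning with homozygous individuals goes back to Clark [2].

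## 2 Markov Chain for Haplotype Inference

Consider $L$ biallelic loci. Let $H=\{0,1\}^L$ be the set of haplotypes, and let $S$ be the simplex of probability vectors on $H$. An ordered pair $(h,h')$ has genotype $g=h+h'\in\{0,1,2\}^L$. Under Hardy–Weinberg equilibrium, frequencies $p\in S$ give the genotype distribution

$$P_p(g)\stackrel{\rm def.}{=}\sum_{h+h'=g}p_hp_{h'} .$$

Since $P_p(2h)=p_h^2$, the map $p\mapsto P_p$ is injective.

Let $q\in S$ be the true frequencies, which may have zero coordinates, and put $Q=P_q$. The data are $m$ independent genotypes drawn from $Q$, with empirical distribution $\hat Q$. The prior is the Dirichlet distribution with arbitrary positive parameters $(u_h)_{h\in H}$.

A state of the Markov chain $\mathcal M$ assigns to each individual an ordered pair with the observed genotype. Let $X^t\in S$ be the proportions of the haplotypes among the $2m$ assigned at time $t$. A transition has two steps.

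**Step 1:** Draw $p$ from the Dirichlet distribution with parameters $u_h+2mX_h^t$.

**Step 2:** Independently for each individual, with genotype $g$, choose a pair $(h,h')$ satisfying $h+h'=g$ with probability $p_hp_{h'}/P_p(g)$.

The stationary distribution $\pi$ is the posterior distribution of the phases. The chain *started from $p^0$* obtains its state at time 1 by Step 2 with $p=p^0$. Every positive product distribution $p^0$ gives uniformly random phases. We call this the start at *linkage equilibrium*.

Write $\mathrm D_{\rm TV}$ for total variation distance. The mixing time $\tau(\varepsilon)$ is the least $t$ such that, from every initial state, the distribution at time $t$ is within $\varepsilon$ of $\pi$.

Put $S_q=\{p\in S\mid p_h>0\text{ whenever }q_h>0\}$. For $W\in\{Q,\hat Q\}$ and $p\in S_q$, define

$$F_W(p)_h=p_hA_{W,h}(p),\qquad A_{W,h}(p)=\sum_{h':\,W(h+h')>0}\frac{p_{h'}\,W(h+h')}{P_p(h+h')}.$$

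The EM algorithm iterates $\hat F=F_{\hat Q}$, and $\mathrm E[X^{t+1}\mid p]=\hat F(p)$. We write $F=F_Q$. Note that $F(q)=q$ and $F_W(p)_h\ge W(2h)$.

Throughout, $C$ and $c$ are positive constants that may depend on $L$, $q$ and $u$, but not on $m$ or $\varepsilon$. A statement holds *for typical data* if it holds whenever $m$ exceeds a constant and $\mathrm D_{\rm TV}(\hat Q,Q)$ is below a positive constant. For large $m$, the data are typical with probability at least $1-e^{-cm}$.

**Theorem 1.** *Suppose that $L\le3$, or that $q$ has at most four nonzero coordinates. For typical data,*

$$\tau(\varepsilon)\le C\ln m\,\ln\varepsilon^{-1}\qquad(0<\varepsilon\le1/2).$$

*Moreover, the maximum likelihood estimate is unique, and EM converges to it from every positive start.*

**Theorem 2.** *For every $L\ge4$, there is a nonempty open set of positive vectors $q$ such that $\tau(1/2)\ge e^{cm}$ for typical data. From an open set of starts, all EM iterates stay at total variation distance more than $3/4$ from $q$.*

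**Theorem 3.** *For every $\alpha<1$, there are $L$, $T$ and a nonempty open set of positive vectors $q$ with the following property. For typical data, the chain started at linkage equilibrium satisfies*

$$\Pr\big[\mathrm D_{\rm TV}(X^t,q)>\alpha\ \text{ for all }\ T\le t\le e^{cm}\big]\ge1-e^{-cm}.$$

*The EM iterates from the same start are at distance more than $\alpha$ from $q$ for all $t\ge T$.*

**Theorem 4.** *Let $L$ and $q$ be arbitrary, and start the chain from $p_h^0\propto\hat Q(2h)^{1/2}$. For typical data and $e^{-cm}\le\varepsilon\le1/2$, its distribution is within $\varepsilon$ of $\pi$ after $C\ln m\,\ln\varepsilon^{-1}$ steps.*

We recall the ascent property of EM. Let $K_W(p)=\mathrm{KL}(W\|P_p)$ be the Kullback–Leibler divergence, and put $K=K_Q$. The function $K:S\to[0,\infty]$ is continuous, finite exactly on $S_q$, and zero only at $q$.

**Lemma 1 (Ascent property [3]).** *For $p\in S_q$ and $0\le s\le1$,*

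$$K_W\big((1-s)p+sF_W(p)\big)\le K_W(p)-2s\,\mathrm{KL}(F_W(p)\|p).$$

*Proof.* Jensen's inequality, applied to the phases of each genotype, gives $K_W(p)-K_W(p')\ge2\sum_hF_W(p)_h\ln(p'_h/p_h)$. Take $p'=(1-s)p+sF_W(p)$ and use concavity of the logarithm. □

## 3 Analysis of Mixing Time

We first study $K$, and then compare the chain with the map $F$. For $p\in S_q$, define

$$J(p)\stackrel{\rm def.}{=}-\frac{d}{ds}K\big(p+s(q-p)\big)\Big|_{s=0}=2\Big(\sum_hq_hA_{Q,h}(p)-1\Big).$$

A fixed point of $F$ in $S_q$ has $A_{Q,h}(p)=1$ whenever $q_h>0$, and so it has $J(p)=0$.

**Theorem 5.** *Let $p\in S_q$ and $z=\mathrm D_{\rm TV}(p,q)$.*

*(a) If $L\le3$, then $J(p)\ge z^2/20$.*

*(b) For any $L$, we have $J(p)\ge z^2/20-9\delta z$, where $\delta$ is the mass of $q$ outside its four most frequent haplotypes.*

Thus $q$ is the only fixed point of $F$ under the hypothesis of Theorem 1. In general, every fixed point lies within distance $180\delta$ of $q$, whatever the number of loci.

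We will write $J$ as a sum over genotypes. Homozygous genotypes contribute nonnegative terms, and the next lemma bounds how negative the other terms can be. For $a,b\ge-1$, define the symmetric function

$$\theta(a,b)=\begin{cases}1/4&(a,b\le0),\\ \min\{\tfrac25\sqrt a,\ 1\}&(a>0\ge b),\\ \min\{\tfrac12(ab)^{1/4},\ 2\}&(a,b>0).\end{cases}$$

**Lemma 2.** *Let $\xi,\xi'\ge-1$ be finitely valued random variables with any joint distribution. Put $B=\mathrm E[\xi+\xi']$ and $D=\mathrm E[\xi\xi']$. Then*

$$B(B+D)\ge-\mathrm E\big[\,|\xi\xi'|\,\theta(\xi,\xi')\big].$$

The proof is given in the Appendix.

**Proof of Theorem 5.** Assume $z>0$, and discard the haplotypes with $p_h=0$. Put $d_h=q_h-p_h$ and $\xi_h=d_h/p_h\ge-1$. Draw $h,h'$ independently from $p$, and set

$$B_g=\mathrm E[\xi_h+\xi_{h'}\mid h+h'=g],\qquad D_g=\mathrm E[\xi_h\xi_{h'}\mid h+h'=g].$$

Then $Q(g)=P_p(g)(1+B_g+D_g)$ and $\sum_gP_p(g)B_g=0$. Hence

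$$J(p)=\sum_gQ(g)B_g=\sum_gP_p(g)B_g(B_g+D_g).$$

The genotype $2h$ contributes $d_h^2(4+2\xi_h)$. Applying Lemma 2 to every other genotype gives

$$J(p)\ge\sum_hd_h^2(4+2\xi_h)-\sum_{h\ne h'}|d_hd_{h'}|\,\theta(\xi_h,\xi_{h'}),\tag{1}$$

where the last sum is over ordered pairs.

Let $H_+$ and $H_-$ be the sets on which $d_h$ is positive and negative, with sizes $N$ and $N'$. On each of them, the numbers $|d_h|$ sum to $z$. The terms of (1) involving only $H_-$ total at least

$$2\sum_{H_-}d_h^2-\frac14\Big(z^2-\sum_{H_-}d_h^2\Big)\ge\Big(\frac9{4N'}-\frac14\Big)z^2.\tag{2}$$

For pairs within $H_+$, use $\theta(a,b)\le(\sqrt a+\sqrt b)/4$. With $y_h=d_h\sqrt{\xi_h}$, the remaining terms of (1) total at least

$$\sum_{h\in H_+}\Big[4d_h^2+2y_h^2-y_h\Big(\frac45z+\frac{z-d_h}2\Big)\Big]\ge\sum_{h\in H_+}\varphi(d_h),\tag{3}$$

where minimizing over $y_h$ gives

$$\varphi(d)=4d^2-\frac18\Big(\frac{13}{10}z-\frac d2\Big)^2 .$$

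The function $\varphi$ is convex, so the right side of (3) is at least $N\varphi(z/N)$. Therefore

$$J(p)\ge\Big(\kappa(N)+\frac9{4N'}\Big)z^2,\qquad\kappa(N)=\frac{127}{32N}-\frac{169N}{800}-\frac7{80}.$$

**(a)** The function $\kappa$ is decreasing and $\kappa(4)>0.059$, which settles $N\le4$. In the other cases we use $N+N'\le9$.

| $N$ | 5 | 6 | 7 | 8 |
|---|---|---|---|---|
| lower bound on $\kappa(N)+\frac9{4(9-N)}$ | 0.212 | 0.056 | 0.125 | 0.968 |

All these values exceed $1/20$.

**(b)** Let $R$ consist of the members of $H_+$ outside the four most frequent haplotypes, and put $z'=\sum_Rd_h\le\delta$. By the bounds 1 and 2 in the definition of $\theta$, the pairs with a member in $R$ subtract at most $2z'z+4z'z$ in (1). The diagonal terms of $R$ are nonnegative, and (2) is at least $-z^2/4$.

The bound (3) still applies to the remaining terms, with $H_+\setminus R$ in place of $H_+$. Since $\varphi(0)<0$, we may pad that sum to four terms by adding copies of $\varphi(0)$. By convexity it is at least

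$$4\varphi\big((z-z')/4\big)\ge4\varphi(z/4)-z'\varphi'(z/4)\ge4\varphi(z/4)-3z'z.$$

Thus $J(p)\ge\kappa(4)z^2-9z'z$. □

This proof uses only that each homozygous pair can be recognized. Part (a) therefore holds for any nine haplotypes, however the heterozygous pairs are confounded. In that generality nine is best possible. Take seven equally frequent haplotypes and three absent ones, and merge into one observation all heterozygous pairs whose members are both present or both absent. Spreading mass $1/4$ evenly over the seven and $3/4$ evenly over the three gives a second fixed point.

We now turn to the chain. Put $\mathcal K=\{p\in S\mid p_h\ge q_h^2/2\ (\forall h)\}$, a compact subset of $S_q$. Let $\|\cdot\|$ be any fixed norm on $\mathbf R^H$.

**Lemma 3.** *For typical data, every state has $X^t\in\mathcal K$. Given the current state, each of $\|p-X^t\|$ and $\|X^{t+1}-\hat F(X^t)\|$ exceeds $s$ with probability at most $Ce^{-cms^2}$, for all $s>0$.*

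*Proof.* The first claim follows from $X_h^t\ge\hat Q(2h)$. Each $p_h$ has a beta distribution with mean $X_h^t+O(1/m)$. A Beta$(a,b)$ variable is sub-Gaussian with variance proxy $1/(4(a+b+1))$ [10], which gives the bound for $p$.

The map $\hat F$ is bounded, and it is Lipschitz on $\{p\in S\mid p_h\ge q_h^2/4\ (\forall h)\}$ uniformly in the data. Hence $\|\hat F(p)-\hat F(X^t)\|\le C\|p-X^t\|$. Given $p$, the vector $X^{t+1}$ is an average of $m$ independent bounded vectors and has mean $\hat F(p)$. Hoeffding's inequality finishes the proof. □

Call a compact set $\mathcal T\subset S_q$ a *trap* if $F(\mathcal T)$ lies in the interior of $\mathcal T$ relative to $S$. The map $F$ sends $S_q$ into $\mathcal K$ and is uniformly continuous on $\mathcal K$. Also, $\hat F\to F$ uniformly on compact subsets of $S_q$ as $\hat Q\to Q$. Lemma 3 and Hoeffding's inequality therefore give two properties for typical data. Their constants also depend on the objects that are fixed.

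**(P1)** Fix $T$ and $\eta>0$. Then $\|X^T-F^T(X^0)\|\le\eta$ except with probability $e^{-cm}$. The same holds with $p^0$ in place of $X^0$ if the chain is started from $p^0$ in a fixed compact subset of $S_q$. For such $p^0$, also $\|\hat F^T(p^0)-F^T(p^0)\|\le\eta$.

**(P2)** Fix a trap $\mathcal T$. Then $\hat F(\mathcal T)\subset\mathcal T$. A transition from $X^t\in\mathcal T$, or Step 2 from $p\in\mathcal T$, leaves $\mathcal T$ with probability at most $e^{-cm}$.

The next two lemmas hold for all $L$ and $q$. Call $h$ *absent* if $q_h=0$, and write $\mathcal B(r)=\{p\in S\mid\|p-q\|\le r\}$.

**Lemma 4.** *There are a norm and a number $\rho<1$ such that the following hold for every sufficiently small fixed $r>0$ and typical data.*

*(i) On $\mathcal B(2r)$, both $F$ and $\hat F$ are $\rho$-Lipschitz, and $A_{\hat Q,h}\le\rho$ for every absent $h$. In particular, $\mathcal B(r)$ is a trap.*

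*(ii) $\pi(X\notin\mathcal B(r))\le e^{-cm}$.*

*Proof.* (i) The formula for $F$ is smooth near $q$ in $\mathbf R^H$. We show that its Jacobian matrix $M$ at $q$ has spectral radius below 1.

For an absent $h$, row $h$ of $M$ vanishes off the diagonal. Its diagonal entry is

$$A_{Q,h}(q)=\sum_{h':\,Q(h+h')>0}q_{h'}.$$

Let $h'$ be a point of the support of $q$ nearest to $h$ in Hamming distance. If $h+h'=k+k'$, then the distances from $h$ to $k$ and $k'$ sum to the distance from $h$ to $h'$. So $k$ and $k'$ cannot both lie in the support. Thus $Q(h+h')=0$ and $A_{Q,h}(q)<1$.

It remains to consider the block of $M$ on the support. Write $v_h=q_h\xi_h$, and draw $h,h'$ independently from $q$. Differentiation gives

$$\sum_k\tilde\xi_k(Mv)_k=\tfrac12\,\mathrm E\big[\mathrm{Cov}(\tilde\xi_h+\tilde\xi_{h'},\ \xi_h+\xi_{h'}\mid h+h')\big].$$

As an operator on $\xi\in L^2(q)$, the block is therefore self-adjoint and nonnegative, and it annihilates constants. For $\tilde\xi=\xi\ne0$ of mean zero, the right side equals

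$$\mathrm E[\xi_h^2]-\tfrac12\,\mathrm E\big[\mathrm E[\xi_h+\xi_{h'}\mid h+h']^2\big]\le\mathrm E[\xi_h^2]-2\sum_kq_k^2\xi_k^2<\mathrm E[\xi_h^2].$$

So its eigenvalues lie in $[0,1)$. Choose a norm in which $M$ has operator norm below 1. Continuity in $(p,W)$ and convexity of the ball give (i).

(ii) The posterior distribution of $p$ is proportional to $e^{-mK_{\hat Q}(p)}$ times the prior. By injectivity of $p\mapsto P_p$, compactness and Pinsker's inequality, there is $\gamma>0$ such that $K_{\hat Q}\ge2\gamma$ outside $\mathcal B(r)$ for typical data. Also $K_{\hat Q}\le\gamma$ on a fixed neighborhood of $q$, which has positive prior mass. Hence $p\notin\mathcal B(r)$ has posterior probability at most $Ce^{-\gamma m}$. Step 2 applied to a posterior sample $p$ has distribution $\pi$, so (P2) gives (ii). □

We use this norm from now on.

**Lemma 5.** *For typical data, there is $t_1\le C\ln m$ such that two copies of $\mathcal M$ with any initial states in $\{X\in\mathcal B(r)\}$ can be coupled to agree at time $t_1+1$ with probability at least $c$.*

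*Proof.* Let $\hat p$ be the fixed point of the contraction $\hat F$ in $\mathcal B(r)$. By (P2), a copy leaves $\mathcal B(r)$ before time $m$ with exponentially small probability. Lemmas 3 and 4 give, for $t<m$,

$$\mathrm E\|X^{t+1}-\hat p\|\le\rho\,\mathrm E\|X^t-\hat p\|+C/\sqrt m .$$

For an absent $h$, we have $\mathrm E[X_h^{t+1}\mid p]\le\rho p_h$ whenever $p\in\mathcal B(2r)$. This event fails with exponentially small probability, so

$$\mathrm E[X_h^{t+1}]\le\rho\,\mathrm E[X_h^t]+C/m .$$

Thus there are $t_1=O(\ln m)$ and a constant $C_1$ such that

$$\sqrt m\,\|X^{t_1}-\hat p\|+m\sum_{h\text{ absent}}X_h^{t_1}$$

has expectation at most $C_1$. Run the two copies independently up to time $t_1$. With probability at least $1/4$, this quantity is at most $2C_1$ in both.

On that event, perform Step 1 by normalizing independent gamma variables with shapes $u_h+2mX_h^{t_1}$. Gamma distributions with shapes $a\le b$ have Hellinger affinity

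$$\frac{\Gamma((a+b)/2)}{\sqrt{\Gamma(a)\Gamma(b)}}\ge\exp\Big(-\frac{(b-a)^2}8\Big(\frac1a+\frac1{a^2}\Big)\Big),$$

because $(\ln\Gamma)''(x)\le1/x+1/x^2$. If $q_h>0$, the two shapes are at least $cm$ and differ by $O(\sqrt m)$. If $h$ is absent, both lie in $[u_h,C]$. The product of the affinities is therefore bounded below by a positive constant. So both copies can draw the same $p$ with probability bounded below, and then share Step 2. □

**Proof of Theorem 1.** By Theorem 5, $q$ is the only fixed point of $F$. Choose $\gamma>0$ with $\{K<\gamma\}\subset\mathcal B(r/2)$. Lemma 1 and Pinsker's inequality give

$$K(F(p))\le K(p)-\|F(p)-p\|_1^2 .$$

On the compact set $\{\gamma\le K\le\max_{\mathcal K}K\}$, the decrease is bounded below by a positive constant. Hence $F^{t_0}(\mathcal K)\subset\mathcal B(r/2)$ for a constant $t_0$.

By (P1) and Lemma 5, copies with any two initial states can be coupled in $t_0+t_1+1$ steps with probability at least $c$. Repeating the attempt $O(\ln\varepsilon^{-1})$ times proves the bound on $\tau(\varepsilon)$.

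From any start in $S_q$, the first EM iterate lies in $\mathcal K$. The iterates enter $\mathcal B(r)$ by (P1), and then converge to $\hat p$. Every maximizer of the likelihood lies in $S_q$ and is a fixed point of $\hat F$ by Lemma 1. It must therefore equal $\hat p$. □

**Proof of Theorem 4.** For typical data, $p^0\in\mathcal B(r)$. Compare the chain with a stationary copy. By (P2) and Lemma 4(ii), both lie in $\mathcal B(r)$ at all times $1,\dots,t$, except with probability $Cte^{-cm}$. After $k$ successive applications of Lemma 5, they disagree with probability at most

$$(1-c)^k+Ck(\ln m)e^{-cm}.$$

Take $k=O(\ln\varepsilon^{-1})$, and choose the constant in the lower bound on $\varepsilon$ small enough. □

## 4 Examples of Slow Mixing

We first show that a barrier in the likelihood produces a trap.

**Lemma 6.** *Let $q$ be positive and let $V\subset S$ be relatively open. If $p^*\in V$ and $K(p^*)<\inf_{\partial V}K$, then $V$ contains a trap with $p^*$ in its interior.*

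*Proof.* By Sard's theorem, choose a regular value $\gamma$ of $K$ strictly between these two numbers. The set $\mathcal T=\{p\in V\mid K(p)\le\gamma\}$ is compact. Let $p\in\mathcal T$. By Lemma 1, the segment from $p$ to $F(p)$ misses $\partial V$, so $F(p)\in V$.

A positive fixed point of $F$ is a critical point of $K$ on $S$. Hence either $K(p)<\gamma$ or $F(p)\ne p$. In both cases $K(F(p))<\gamma$. □

Call a haplotype *even* or *odd* according to its number of ones. Consider a genotype with a positive even number of heterozygous loci. Half of its ordered pairs are even–even and half are odd–odd, since exchanging the alleles at one heterozygous locus matches the two kinds.

**Proof of Theorem 2.** Put $N=2^{L-1}\ge8$. First let $q$ be uniform on the even haplotypes. Let $p$ be positive, with mass $s$ on the even haplotypes. By Jensen's inequality, the homozygous genotypes contribute at least $-(2/N)\ln s$ to $K(p)$.

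The genotypes with a positive even number of heterozygous loci have $Q$-probability $1-1/N$. Their $P_p$-probability is

$$s^2+(1-s)^2-\sum_hp_h^2\le\Big(1-\frac1N\Big)\big(s^2+(1-s)^2\big).$$

The log-sum inequality now gives

$$K(p)\ge k(s)\stackrel{\rm def.}{=}-\frac2N\ln s-\Big(1-\frac1N\Big)\ln\big(s^2+(1-s)^2\big).$$

Equality requires $p$ to be constant on each parity class. By the matching above, it holds for such $p$. We have

$$k'(s)=-\frac{2\,\big(2Ns^2-(N+1)s+1\big)}{Ns\,\big(s^2+(1-s)^2\big)} .$$

The quadratic $2Ns^2-(N+1)s+1$ equals $1$ at $s=0$ and $(6-N)/8<0$ at $s=1/4$. So $k$ has a strict local minimum at some $s^*\in(0,1/4)$. The vector $p^*$ that is constant on each class and has even mass $s^*$ is then a strict local minimum of $K$ on $S$. Its distance from $q$ is $1-s^*>3/4$.

Take a small open ball $V$ about $p^*$ whose closure consists of positive vectors at distance more than $3/4$ from $q$, and such that $K(p^*)<\min_{\partial V}K$. Both properties persist when $q$ is replaced by any nearby positive vector. For each such $q$, Lemma 6 gives a trap $\mathcal T\subset V$.

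By (P2), EM never leaves $\mathcal T$. The chain started from $p^*$ stays there for $e^{cm}$ steps with probability tending to 1. Lemma 4(ii) gives $\pi(X\in\mathcal T)\le e^{-cm}$, so $\tau(1/2)\ge e^{cm}$. □

To defeat the usual start, take two blocks of $\ell\ge2$ loci. Let $\chi_1,\chi_2\in\{\pm1\}$ be the parities of a haplotype in the two blocks. Put $a=1/3$ and

$$p(x,y)=4^{-\ell}(1+x\chi_1+x\chi_2+y\chi_1\chi_2),\qquad q^\pm=p(a,\pm a^2).$$

Both $q^+$ and $q^-$ are positive, and the blocks are independent under $q^+$. We show that when the truth is $q^-$, EM moves toward $q^+$.

**Lemma 7.** *Let $q=q^-$ and $\gamma>0$. If $\ell$ is large enough, some iterate $p^*=F^T(p(0,0))$ satisfies $K(p^*)<\gamma$ and $\mathrm E_{p^*}[\chi_1\chi_2]>0$.*

*Proof.* Let $F^\pm$ be the map $F$ for the truth $q^\pm$. Both maps commute with exchanging the blocks, and with flipping an even number of loci in a block. They therefore preserve the family $p(x,y)$. We regard them as maps of $w=(x,y)$, with the maximum norm $|w|$. The new coordinates are the averages, over the true genotype distribution, of the conditional means of $\chi_1(h)$ and $\chi_1(h)\chi_2(h)$ computed under $p(x,y)$. Constants in this proof do not depend on $\ell$.

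In each block, the genotype shows whether the two parities agree. If they agree, the block is homozygous with probability $\beta=2^{1-\ell}$, and then the common parity is revealed. By the matching above, the genotype carries no other information about the parities. Equivalently, each block tosses an independent coin with heads probability $\beta$, and a common parity is revealed on heads. Conditioning on the number of heads gives

$$F^\pm=(1-\beta)^2G_0^\pm+2\beta(1-\beta)G_1^\pm+\beta^2G_2^\pm ,$$

where the maps $G_j^\pm$ are smooth on $\{p(x,y)>0\}$ and do not depend on $\ell$.

With no heads, we observe only the two signs $\chi_i(h)\chi_i(h')$. Under either truth, each sign has mean $a^2$ and their product has mean $a^4$. So $G_0^+=G_0^-$, and we write $G_0$ for both. The same conditioning gives, uniformly on compact sets,

$$K(p(x,y))=K_0(x,y)+O(\beta),\qquad K_0(a,a^2)=0,\tag{4}$$

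where $K_0$ is continuous and does not depend on $\ell$.

Let $\chi\in\{\chi_1,\chi_2,\chi_1\chi_2\}$. With no heads, the conditional mean of $\chi(h)$ is $\mathrm E_p[\chi]\,(1+\chi(h)\chi(h'))+O(|w|^2)$. Hence

$$G_0(0)=0,\qquad DG_0(0)=\mathrm{diag}(1+a^2,\ 1+a^4).\tag{5}$$

At $w=0$, the conditional mean of $\chi_1\chi_2$ vanishes unless both parities are revealed. That of $\chi_i$ depends only on block $i$, whose distribution is the same under $q^+$ and $q^-$. Thus $G_1^+(0)=G_1^-(0)$, and on compact sets

$$|F^+(w)-F^-(w)|\le C\beta(|w|+\beta).\tag{6}$$

Let $w_t^\pm$ be the orbits of $0$ under $F^\pm$. When both the truth and the current vector are products over groups of loci, $F$ acts separately on the factors. So $w_t^+=(x_t,x_t^2)$, where

$$x_0=0,\qquad x_{t+1}=\beta a+(1-\beta)\frac{(1+a^2)x_t}{1+x_t^2}.\tag{7}$$

This sequence increases to $a$. Fix $a'\in(0,a)$, and let $T$ be the first time with $x_T\ge a'$. For small $\beta$ and $1\le t<T$, the ratio $x_{t+1}/x_t$ is at least a constant greater than 1 that depends only on $a'$. Since $x_1=\beta a$, we get $T=O(\ln\beta^{-1})$ and $\sum_{t<T}x_t=O(1)$.

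Put $e_t=|w_t^--w_t^+|/x_t$. By (6), $e_1=O(\beta)$. While $e_t$ is below a small constant, the segment between $w_t^-$ and $w_t^+$ lies in a fixed compact subset of the domain and has $|w|\le2x_t$. By (5) and $\beta\le x_t/a$, the Lipschitz constant of $F^-$ on this segment is at most $1+a^2+Cx_t$. Together with (6) and (7), this gives

$$e_{t+1}\le(1+Cx_t)e_t+C\beta .$$

By induction, $e_t=O(\beta\ln\beta^{-1})$ for all $t\le T$. Choosing $a'$ close to $a$, and then $\ell$ large, makes $w_T^-$ as close to $(a,a^2)$ as we wish. The lemma follows from (4). □

**Proof of Theorem 3.** Choose $k$ with $9/(ka^4)<1-\alpha$. Let $q$ be the product of $k$ copies of $q^-$, on $L=2k\ell$ loci. Let $\omega_j$ be the function $\chi_1\chi_2$ of copy $j$, and put $\bar\omega=k^{-1}\sum_j\omega_j$. Under $q$, the variable $\bar\omega$ has mean $-a^2$ and variance at most $1/k$.

If $\omega$ is the parity of any set of loci, then $\omega(h)\omega(h')$ is a function of the genotype. Pinsker's inequality therefore gives

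$$\big|\mathrm E_p[\omega]^2-\mathrm E_q[\omega]^2\big|\le\sqrt{2K(p)}.\tag{8}$$

Define

$$V=\{p\in S\mid K(p)<\gamma,\ \ \mathrm E_p[\omega_j]>0\ (\forall j)\}.$$

Apply (8) to each $\omega_j$ and each $\omega_i\omega_j$. If $\gamma$ is small in terms of $k$ alone, two conclusions follow. First, no $\mathrm E_p[\omega_j]$ vanishes where $K\le\gamma$, so $K=\gamma$ on $\partial V$. Second, under every $p\in V$, the variable $\bar\omega$ has mean at least $a^2/2$ and variance at most $2/k$. By Chebyshev's inequality,

$$\mathrm D_{\rm TV}(p,q)\ge p(\bar\omega>0)-q(\bar\omega>0)\ge1-\frac9{ka^4}>\alpha\qquad(p\in V).$$

From the uniform vector, $F$ acts separately on the $k$ copies, and $K$ is additive over them. Lemma 7, applied with $\gamma/k$, gives $\ell$ and $T$ such that the $T$-th iterate lies in $V$. By Lemma 6, it lies in the interior of a trap $\mathcal T\subset V$.

Three properties persist under small changes of $q$: the set $\mathcal T$ is a trap, its interior contains the $T$-th iterate, and its distance from $q$ exceeds $\alpha$. Properties (P1) and (P2) complete the proof. □

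## 5 Conclusion

On large Hardy–Weinberg samples, the Gibbs sampler and EM converge globally for every population exactly when there are at most three biallelic loci. With more loci, they still do so if the population has at most four haplotypes. In general, neither a correct model nor the usual start prevents failure, whereas the sampler started from the homozygote frequencies succeeds.

Our constants depend on the number of loci, the frequencies and the prior, so we do not treat a number of loci that grows with the sample. We have also not analyzed the annealing and ligation heuristics of [12]. The four-locus example shows that a population with eight haplotypes can have a wrong mode. Populations with five, six or seven haplotypes remain open.

## Appendix

**Proof of Lemma 2.** The case $B=0$ is trivial.

**(a) The case $B>0$.** Put

$$v=-(B+D)=1-\mathrm E[(1+\xi)(1+\xi')]\le1 .$$

We may assume $v>0$. With $Y=\max\{-\xi\xi',0\}$, we have

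$$-B(B+D)=v(-D-v)\le\mathrm E[v(Y-v)].$$

Clearly $v(Y-v)\le Y$. Maximizing over $v$ also gives

$$v(Y-v)\le\sqrt v\,\max\{Y-v,0\}\le\frac2{3\sqrt3}Y^{3/2}\le\frac25Y^{3/2}.$$

If $Y>0$, then $\xi$ and $\xi'$ have opposite signs, and $Y$ is at most the positive one. Hence $v(Y-v)\le|\xi\xi'|\,\theta(\xi,\xi')$ in all cases.

**(b) The case $B<0$.** Put $\beta=-B\in(0,2]$, and define

$$\lambda=\frac8{27}\max\Big\{\beta^3-\frac34,\ 0\Big\},\qquad\Phi(a,b)=\beta ab-\beta^2-\lambda(a+b+\beta).$$

Then $-B(B+D)=\mathrm E[\Phi(\xi,\xi')]$. It suffices to show that $\Phi(a,b)\le|ab|\,\theta(a,b)$ for all $a,b\ge-1$.

*Suppose $a,b\le0$.* The function $\Phi(a,b)-ab/4$ is affine in each variable, so we check the corners of $[-1,0]^2$. At $(0,0)$ it is negative. At $(-1,0)$ and $(0,-1)$ it equals $\lambda(1-\beta)-\beta^2$. This is nonpositive, since $\lambda\le\beta^2$ when $\beta\le1$. At $(-1,-1)$ it equals

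$$\lambda(2-\beta)-(\beta-\tfrac12)^2 .$$

This is nonpositive if $\lambda=0$. If $\lambda>0$, the inequality $\beta(2-\beta)\le1$ bounds it by

$$\frac8{27}\Big(\beta^2+\frac34\beta-\frac32\Big)-\Big(\beta-\frac12\Big)^2=-\frac1{27}\Big(19\beta^2-33\beta+\frac{75}4\Big),$$

which is negative because $33^2<19\cdot75$.

*Suppose $a>0\ge b$, or the symmetric case.* Then $\Phi(a,b)\le\Phi(0,b)\le0$ by the previous case.

*Suppose $a,b>0$.* Since $\beta\le2$, we have $\Phi(a,b)\le2ab$. Put $y=\sqrt{ab}$ and $G(y)=\beta y^2-\frac12y^{5/2}$. The function $G$ is largest at $\sqrt y=8\beta/5$, and $G(y)/y$ is largest at $\sqrt y=4\beta/3$. Thus

$$G(y)\le\frac{4096}{3125}\beta^5\le\frac43\beta^5,\qquad G(y)\le\frac{16}{27}\beta^3y .$$

Average these two bounds, giving weight $\min\{1,3/(4\beta^3)\}$ to the first. The result is $G(y)\le\beta^2+2\lambda y$. Since $a+b\ge2y$,

$$\Phi(a,b)\le\beta y^2-\beta^2-2\lambda y\le\tfrac12y^{5/2}=ab\cdot\tfrac12(ab)^{1/4}.$$

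Both bounds in the definition of $\theta$ hold, which completes the proof. □
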